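\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\1}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xave}{x_{\textup{ave}}}
\newcommand{\kin}{k_{\textup{in}}}
\newcommand{\kout}{k_{\textup{out}}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Zooming quantization can speed up average consensus by an unbounded factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that the {\em zooming-in/zooming-out} consensus algorithm, with parameters tuned to the network and no other change, can be faster than the same iteration with exact communication, by a factor which is unbounded over networks. For lazy symmetric weights with one sufficiently slow, isolated and evenly spread mode, and a suitable initial scale, we determine the rate up to a small error in a regime that needs $O(\log N)$ bits per message. With a large enough alphabet, the slowest eigenvalue can be removed from the rate altogether, provided it is semisimple and equal to $1-1/a$ for an integer $a\ge2$.
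\end{abstract}

\section{Introduction}
Distributed averaging over digital links is a basic problem in networked control. With exact communication, $N$ agents approach the mean of their states by a linear iteration, whose rate is the essential spectral radius $\rho$ of the weight matrix. With quantized messages, $\rho$ is usually regarded as the best rate one can hope for. Carli, Fagnani, Frasca and Zampieri \cite{CFFZ} studied a scheme in which each agent multiplies the range of its quantizer by $\kin<1$ or by $\kout>1$ at every step. They proved convergence at rate $\kin>\rho$, under conditions which prevent any agent from zooming out. However, some of their simulations with $\kin<\rho$ were faster than the exact iteration. In this work we ask how large such a gain can be, and we prove that it has no bound.

The first result concerns lazy symmetric networks with one bottleneck. The gap $\lambda=1-\rho$ is at most a small multiple of $N^{-1/2}$, the next eigenvalue is well separated, and the slow eigenvector has entries of comparable size. Put $T=1+\log\kout/\log(1/\kin)$. For suitable ranges of the parameters and of the initial scale, and initial states with a non-negligible slow component, the rate $r$ obeys
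$$r^T=|1-T\lambda|+O\big(\lambda\log(1/\lambda)\big),\qquad\text{whereas}\qquad \rho^T=(1-\lambda)^T .$$
The choice $T=1/\lambda$ thus multiplies the convergence exponent by at least about $\log(1/\lambda)$, with $O(\sqrt N)$ quantization levels. The second result needs no bottleneck, and allows directed graphs and all initial conditions. If $\rho$ is a semisimple eigenvalue and $1/(1-\rho)$ is an integer, then a large enough alphabet gives any rate above the moduli of the remaining nontrivial eigenvalues.

\subsection{Related works}
Zooming quantizers go back to \cite{Jayant,BL}. Exponential consensus with coded messages has been obtained with dynamic coders \cite{CBZ}, with a common prescribed scale \cite{LFXZ,TKPF}, and with compressors of bounded relative error \cite{KSJ}. Coordinated zooming is studied in \cite{Framing}, and \cite{Survey} is a recent survey. These works treat the quantization error as a disturbance. To our knowledge, no rate below $\rho$ has been proved for the algorithm of \cite{CFFZ}.

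Imperfect information is known to help in a related setting. A constant delay can accelerate continuous-time consensus on an undirected graph, but by a factor of at most $\mathrm e$; see \cite{MK} and its references.

The linear mechanism behind our results is also known. One long step removes a slow mode, and many short steps repair the damage done to the fast modes. This idea appears in projective integration \cite{GK} and in cyclical step sizes \cite{Oymak}. Controllers designed with memory or time-varying gains \cite{OCR,HJOV} can be faster than the scheme studied here. What is new is that the quantizer produces the long steps by itself, with a constant gain and no schedule. The main difficulty is that the agents zoom independently, so that their scales can drift far apart.

\subsection{Outline}
Section~\ref{sec:problem} recalls the problem and the algorithm. The rate on networks with a bottleneck is computed in Section~\ref{sec:bottleneck}, and the removal of the slowest eigenvalue is proved in Section~\ref{sec:removal}. Section~\ref{sec:examples} applies the results to rings and to joined expanders, and Section~\ref{sec:outro} lists what remains open.

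\section{Average consensus}\label{sec:problem}
Let $P=I+K$ be an $N\times N$ doubly stochastic matrix, adapted to a strongly connected graph, with essential spectral radius $\rho\in(0,1)$. The {\em ideal algorithm} $x(t+1)=Px(t)$ converges to $\xave\1$, where $\xave$ is the mean of $x(0)$. We use the inner product $\langle \xi,\xi'\rangle=\frac1N\sum_j\xi_j\xi'_j$ and its norm, so that $\|\xi\|\le\|\xi\|_\infty\le\sqrt N\|\xi\|$.

\begin{definition}[Rate and speed-up]
The {\em rate} of a solution is
$$r=\limsup_{t\to\infty}\|x(t)-\xave\1\|^{1/t},$$
and its {\em speed-up} is $\log r/\log\rho$.
\end{definition}

\subsection{Quantization}
Throughout the paper, $m$ is odd. The quantizer $q$ maps $\xi\in[-1,1]$ to a nearest point of $\{0,\pm\frac2m,\dots,\pm\frac{m-1}m\}$, and any other $\xi$ to its sign. The algorithm of \cite{CFFZ} starts from estimates $\hat x(0)=0$ and scales $l_j(1)=l_0>0$. The states follow
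\begin{equation}\label{eq:state}
x(t+1)=x(t)+K\hat x(t),\qquad t\ge0.
\end{equation}
For $t\ge1$ put $z(t)=x(t)-\hat x(t-1)$. Agent $j$ broadcasts $q(z_j(t)/l_j(t))$, and
\begin{equation}\label{eq:coder}
\begin{aligned}
\hat x_j(t)&=\hat x_j(t-1)+l_j(t)\,q\big(z_j(t)/l_j(t)\big),\\
l_j(t+1)&=\begin{cases}\kin\, l_j(t)&\text{if }|z_j(t)|\le l_j(t)\quad(j\text{ {\em zooms in} at }t),\\
\kout\, l_j(t)&\text{otherwise}\quad(j\text{ {\em zooms out} at }t).\end{cases}
\end{aligned}
\end{equation}
We write $k=\kin$ and $\kout=k^{1-T}$, with $T>1$ real. If agent $j$ has zoomed out $Z_j(t)$ times up to time $t$, then
\begin{equation}\label{eq:scales}
l_j(t+1)=l_0\,k^{\,t-TZ_j(t)}.
\end{equation}
Let $e=x-\hat x$, $u=K\hat x$, and $\delta(t)=\hat x(t)-\hat x(t-1)=z(t)-e(t)$. The average of $x$ is preserved, and
\begin{equation}\label{eq:eu}
z(t+1)=e(t)+u(t),\qquad u(t+1)=Pu(t)+K\big(e(t)-e(t+1)\big).
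\end{equation}
The following properties are immediate, since $0$ is a quantization level.

\begin{lemma}[Error and dead zone]\label{lem:q}
For $t\ge1$ one has $|\delta_j(t)|\le l_j(t)$ and $|e_j(t)|\le|z_j(t)|$. If $j$ zooms in at $t$, then $|e_j(t)|\le l_j(t)/m$. If $|z_j(t)|<l_j(t)/m$, then $j$ zooms in and $\delta_j(t)=0$.
\end{lemma}

\section{Networks with a bottleneck}\label{sec:bottleneck}
In this section $P$ is symmetric and $N\ge3$. Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ be the eigenvalues of $-K$. We write $\lambda=\lambda_2$, and $v$ is a corresponding eigenvector with $\|v\|=1$.

\begin{theorem}[Rate law]\label{th:law}
For every $k\in(0,1)$ and $\nu\ge1$ there is a constant $C$ with the following property. Suppose that
$$\lambda_3\ge4(1-k),\qquad\lambda_N\le\tfrac13,\qquad\max_j|v_j|\le\nu\min_j|v_j|,$$
and run \eqref{eq:state}--\eqref{eq:coder} with $\kin=k$, $\kout=k^{1-T}$, $m$ odd, and
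$$C\sqrt N\le m\le\frac1\lambda,\qquad C\log\frac1\lambda\le T\le\frac3\lambda,\qquad l_0\ge m\|x(0)\|_\infty.$$
Then
$$r^T\le|1-T\lambda|+C\lambda\log(1/\lambda).$$
If moreover $|\langle v,x(0)\rangle|>C\lambda l_0/m$, then also
$$r^T\ge|1-T\lambda|-C\lambda\log(1/\lambda).$$
\end{theorem}

\begin{proof}
The solution alternates between two phases. In a {\em tracking phase} the estimates follow the states and the fast modes die out, until the scale has shrunk to the size of the slow drift. In the following {\em holding phase} the estimates barely move for about $T$ steps. Indeed, an agent that has zoomed out is in its dead zone, and an agent that has not has a very small scale.

The constants in $O(\cdot)$ depend only on $k$ and $\nu$, and $C$ is taken large in terms of them. The hypotheses give $k\ge11/12$, $\lambda\le1/C$, $\rho=1-\lambda$, $k^T\le\lambda\le1/m$, and $1/\nu\le|v_j|\le\nu$. Let $\Pi$ be the orthogonal projection onto $\{\1,v\}^\perp$, and put $y=\langle v,x\rangle$ and $f=\Pi u$. Then
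\begin{align}
y(t+1)&=\rho\,y(t)+\lambda\langle v,e(t)\rangle,\label{eq:y}\\
z(t+1)+\lambda y(t)v&=e(t)+f(t)+\lambda\langle v,e(t)\rangle v.\label{eq:z}
\end{align}

Call a time $t_0$ a {\em release} with step $h>0$ if, writing $h(t)=hk^{t-t_0}$ and $\ell(t)=mh(t)$, we have
\begin{gather*}
\|e(t_0)\|_\infty\le h,\qquad\|u(t_0)\|_\infty\le h,\qquad 2\nu\lambda|y(t_0)|<\ell(t_0+1),\\
l_j(t_0+1)\in\{\ell(t_0+1),\,k^T\ell(t_0+1)\}\quad\text{for all }j.
\end{gather*}
Call a time $t_*$ a {\em checkpoint} with scale $l$ if $l_j(t_*+1)=l$ for all $j$, and
$$\|e(t_*)\|_\infty\le l,\qquad\|u(t_*)\|_\infty\le2l,\qquad\nu\lambda|y(t_*)|\le l\le2\nu\lambda|y(t_*)|.$$
Time $0$ is a release with step $l_0/(km)$.

\medskip\noindent{\em Step 1: the fast modes after a release.}
Let $t_0$ be a release. Agent $j$ is {\em high} at time $t$ if $l_j(t)=\ell(t)$, and {\em low} if $l_j(t)=k^T\ell(t)$. A low scale is at most $h(t)$. Suppose that no high agent zooms out in $(t_0,t']$, where $t'\ge t_0$. We claim that
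\begin{equation}\label{eq:fast}
\|e(t')\|+\|f(t')\|=O(h(t')).
\end{equation}

Each agent zooms out at most once in $(t_0,t']$, passing from low to high. At all other times in $[t_0,t']$ it has $|e_j(t)|\le h(t)$. If it zooms out at $t_0+1$, then $|e_j(t_0+1)|\le2h$. If it zooms out at $t\ge t_0+2$, we use \eqref{eq:eu} to write
$$z_j(t)=\big[e_j(t-1)+z_j(t-1)-e_j(t-2)\big]+u_j(t-1)-u_j(t-2).$$
The bracket is $O(h(t))$, because $j$ was low and zoomed in at $t-1$. Moreover
$$u(t-1)-u(t-2)=f(t-1)-f(t-2)-\lambda\langle v,\delta(t-1)\rangle v,$$
and $\lambda\|\delta(t-1)\|\le\lambda\ell(t-1)\le h(t-1)$. Hence, at this one time,
\begin{equation}\label{eq:wake}
|e_j(t)|\le|f_j(t-1)|+|f_j(t-2)|+O(h(t)).
\end{equation}
Put $\kappa=k^2>5/6$ and $[\xi]^2=\sum_{t=t_0}^{t'}\kappa^{2(t'-t)}\|\xi(t)\|^2$. A sequence with $\|\xi(t)\|\le h(t)$ has $[\xi]=O(h(t'))$. Since $\kappa^{-2}+\kappa^{-4}<4$, the Cauchy--Schwarz inequality applied to \eqref{eq:wake} gives
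\begin{equation}\label{eq:gain1}
[e]\le2[f]+O(h(t')).
\end{equation}

Conversely, by \eqref{eq:eu}, $f$ is the sum of the free response $P^{t-t_0}(f(t_0)+K\Pi e(t_0))$, of norm at most $2h(t)$, and of the output of a causal filter with input $\Pi e$. On the eigenspace of $\mu\in\{\lambda_3,\dots,\lambda_N\}$ this filter has transfer function
$$G(\zeta)=\frac{\mu(\zeta-1)}{\zeta-1+\mu}.$$
As $1-\kappa\le\mu/2$, the pole lies inside the circle $|\zeta|=\kappa$. On this circle $|G|^2$ is a linear fractional function of $\operatorname{Re}\zeta$, so it is largest at $\pm\kappa$. We have $|G(\kappa)|\le\mu\le\frac13$ and $|G(-\kappa)|=\frac{\mu(1+\kappa)}{1+\kappa-\mu}\le\frac{11}{27}$. By Parseval's identity,
$$[f]\le\tfrac{11}{27}[e]+O(h(t')).$$
Since $\frac{22}{27}<1$, this and \eqref{eq:gain1} prove \eqref{eq:fast}.

\medskip\noindent{\em Step 2: from a release to a checkpoint.}
Put $\eta=1/(10\nu^2)$. As $m\ge C\sqrt N$, we have $1/m\le\eta$. For the same reason, \eqref{eq:z} and \eqref{eq:fast} give
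\begin{equation}\label{eq:sup}
\|e(t)\|_\infty\le\eta\,\ell(t+1),\qquad\|z(t+1)+\lambda y(t)v\|_\infty\le\eta\,\ell(t+1)
\end{equation}
whenever no high agent zooms out in $(t_0,t]$.

Let $t_*\in(t_0,\infty]$ be the first time $t\ge t_0$ with $\ell(t+1)\le2\nu\lambda|y(t)|$. For $t<t_*$, \eqref{eq:sup} implies $\|z(t+1)\|_\infty\le(\frac12+\eta)\ell(t+1)$. By induction, no high agent zooms out in $(t_0,t_*]$, so \eqref{eq:fast} and \eqref{eq:sup} hold up to $t_*$. If $t_*=\infty$, then $y$, $e$ and $u$ decay at least as fast as $k^t$.

Suppose that $t_*$ is finite. By \eqref{eq:y} and \eqref{eq:sup},
$$\frac{k}{2\nu}\ell(t_*)\le\lambda|y(t_*)|\le\lambda|y(t_*-1)|+\eta\ell(t_*)\le\Big(\frac1{2\nu}+\eta\Big)\ell(t_*)\le\frac{\ell(t_*+1)}{\nu}.$$
Consequently, for every $j$,
$$|z_j(t_*)|\ge\frac{\lambda|y(t_*-1)|}{\nu}-\eta\ell(t_*)\ge\Big(\frac k{2\nu^2}-2\eta\Big)\ell(t_*)>h(t_*).$$
So every agent that is still low zooms out at $t_*$. Together with \eqref{eq:sup} and $u(t_*)=z(t_*+1)-e(t_*)$, this shows that $t_*$ is a checkpoint with scale $\ell(t_*+1)$.

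\medskip\noindent{\em Step 3: from a checkpoint to a release.}
Let $t_*$ be a checkpoint with scale $l$, and put $Y=|y(t_*)|$, so that $Tl=O(Y)$. Let $H=2+1/(1-k)$, and let $S$ be the largest integer with $k^{S-1-T}>2HTm$. Then $1\le S\le T$ and $T-S=O(\log(1/\lambda))$. We claim that, for $1\le s\le S$,
\begin{gather*}
\|z(t_*+s)\|_\infty\le(1+sH)l,\qquad\|\delta(t_*+s)\|_\infty\le lk^{s-1},\\
\|u(t_*+s)\|_\infty\le Hl,
\end{gather*}
and that no agent zooms out twice in $(t_*,t_*+s]$.

We argue by induction on $s$. The first bound follows from \eqref{eq:eu} and $|e_j|\le|z_j|$. An agent that has not yet zoomed out has scale $lk^{s-1}$. An agent that has done so has scale $lk^{s-1-T}>2HTml$, so it is in its dead zone, stays still, and zooms in. This gives the second bound. The third follows by summing the increments $K\delta$, since $\|K\|_{\infty}\le2\lambda_N\le1$.

In particular $\|\hat x(t_*+s)-x(t_*)\|_\infty\le Hl$ for $0\le s\le S$. Put $t_0=t_*+S$. Summing \eqref{eq:state} gives
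\begin{equation}\label{eq:long}
y(t_0)=(1-S\lambda)\,y(t_*)+O(\lambda Y).
\end{equation}
Let $h=lk^{S-1-T}/m$. Then $2HTl<h\le2HTl/k$, so $h=O(Y)$. Also $|y(t_0)|=O(Y)$ and $kmh\ge m\lambda Y$. As $m$ is large, $t_0$ is a release with step $h$.

\medskip\noindent{\em Step 4: one period.}
Consider the tracking phase which starts at this $t_0$, with its end point if that is finite. Throughout it, \eqref{eq:y} and \eqref{eq:fast} give
$$y(t)=\rho^{t-t_0}y(t_0)+O(\lambda Y).$$
Let $D=\lceil3\log\lambda/\log k\rceil$. For $t\le t_0+D$ we obtain $y(t)-y(t_0)=O(D\lambda Y)$. If the phase lasts beyond $t_0+D$, then $|y(t_0+D)|\le\ell(t_0+D)/\lambda\le\lambda h$. In that case $y(t_0)=O(D\lambda Y)$, and the same bound on $y(t)-y(t_0)$ holds for the rest of the phase. With \eqref{eq:long}, we find a constant $c_0\ge1$, depending only on $k$ and $\nu$, such that throughout the phase
\begin{equation}\label{eq:period}
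|y(t)-(1-T\lambda)y(t_*)|\le\varepsilon Y,\qquad\varepsilon=c_0\lambda\log(1/\lambda).
\end{equation}

\medskip\noindent{\em Step 5: the rate.}
Note that $|y|\le\|x-\xave\1\|\le\|e\|+\|u\|/\lambda$. If some tracking phase never ends, then $r^T\le k^T\le\lambda$, and the upper bound holds.

Otherwise we obtain checkpoints $t_1<t_2<\cdots$, and each agent zooms out exactly once between consecutive ones. Put $Y_n=|y(t_n)|$. In this step, $\asymp$ and $\lesssim$ hide constants independent of $n$ and $t$. By \eqref{eq:scales} and Steps 2 and 3,
$$Y_n\asymp k^{t_n-nT},\qquad\|x(t)-\xave\1\|\lesssim Y_nk^{t-t_n}\quad(t_n\le t<t_{n+1}).$$
Let $\beta=|1-T\lambda|+\varepsilon$ and write $\beta=k^\gamma$. Then $|\gamma|\le T/2$, and $\omega=\gamma/(T+\gamma)<1$. By \eqref{eq:period}, $Y_n\lesssim k^{n\gamma}$. Hence
$$Y_n=Y_n^{\omega}Y_n^{1-\omega}\lesssim k^{\omega(t_n-nT)+(1-\omega)n\gamma}=k^{\omega t_n},$$
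and so $r^T\le k^{T\omega}=\beta\,k^{-\gamma^2/(T+\gamma)}$. This last quantity is $\beta+O(\lambda)$. Indeed, if $T\lambda\ge\frac12$, then $\gamma^2/T=O(1)$ and $\beta\gamma^2/T=O(\lambda)$. If $T\lambda<\frac12$, then $\varepsilon\le T\lambda$ gives $\gamma=O(T\lambda)$, so $\gamma^2/T=O(\lambda)$. This proves the upper bound.

For the lower bound we may assume that $\beta=|1-T\lambda|-\varepsilon$ is positive. If the first tracking phase never ended, then \eqref{eq:y}, \eqref{eq:fast} and $k/\rho\le\sqrt k$ would give
$$y(0)=-\lambda\sum_{t\ge0}\rho^{-t-1}\langle v,e(t)\rangle=O(\lambda l_0/m),$$
which is excluded. The later phases end as well, because \eqref{eq:period} keeps $y$ away from zero in each of them. Define $\gamma$ and $\omega$ from the new $\beta$. As $\beta\le2$, we still have $T+\gamma>0$. Now $Y_n\gtrsim k^{n\gamma}$, and the same computation gives $r^T\ge k^{T\omega}\ge\beta$.
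\end{proof}

To read the result, fix $\tau=T\lambda\in(0,3]$ and let $\lambda\to0$, under all the hypotheses of the theorem. For $\tau\neq1$ the speed-up tends to
$$\frac1\tau\log\frac1{|1-\tau|}.$$
This exceeds $1$ exactly when $\tau<1.278\ldots$, the root of $\tau-1=\mathrm e^{-\tau}$, so a rough knowledge of $\lambda$ is enough to beat the ideal algorithm. For $\tau=1$ the speed-up is at least $(1-o(1))\log(1/\lambda)$. For $\tau>2$ the solution is unbounded.

\begin{remark}[Size of the zoom-out factor]
When $T$ is of order $1/\lambda$, the factor $\kout$ is exponentially large in $1/\lambda$. This costs no bandwidth: scales are never transmitted, and by \eqref{eq:scales} each of them is determined by an integer counter. As in \cite{CFFZ}, the local arithmetic is assumed exact.
\end{remark}

\section{Removal of the slowest eigenvalue}\label{sec:removal}
We now drop the bottleneck, the symmetry and the condition on $l_0$, and allow a large alphabet.

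\begin{theorem}[Removal]\label{th:removal}
Suppose that $\rho=1-1/a$ is a semisimple eigenvalue of $P$, where $a\ge2$ is an integer. Suppose also that all eigenvalues other than $1$ and $\rho$ have modulus at most $\rho'<\rho$. Then for every $r_0\in(\rho',1)$ there are an odd $m$, $\kin\in(0,1)$ and $\kout>1$ such that \eqref{eq:state}--\eqref{eq:coder} has rate $r\le r_0$ for every $x(0)\in\R^N$ and every $l_0>0$. The same parameters give $r\le r_0$ for all doubly stochastic matrices in a neighborhood of $P$.
\end{theorem}

\begin{proof}
We let $k\to0$. In this limit the algorithm alternates ideal steps with a step of $I+aK$, which annihilates the slow eigenspace. Two things disturb this pattern. A scale may be comparable to the signal, which we make rare by giving $T$ a small fractional part. An agent whose input has been negligible may also have fallen behind and saturate. We show that, in most cycles, its error is then controlled by the fast modes.

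Fix $r_1\in(\rho',r_0)$ and positive integers $d$, $n\ge12$ and $b>d+a$, to be chosen later. Let $1/k\ge5$ be an odd integer, and put
$$T_0=a+b-1,\qquad\eta=\frac1{2n},\qquad T=T_0+\eta,\qquad m=k^{-b},\qquad M=nT_0.$$
Below, $c\ge1$ denotes constants which depend only on $P$ and $r_1$, and $c_d\ge1$ denotes constants which may also depend on $d$. Define
$$V(t)=\|e(t)\|+\|u(t)\|,\qquad R(t)=\max\Big\{V(t),\ \max_j\frac{l_j(t+1)}{\kout}\Big\}.$$
For any doubly stochastic matrix, \eqref{eq:eu} and Lemma~\ref{lem:q} give
\begin{equation}\label{eq:five}
\|z(t+1)\|\le V(t),\qquad V(t+1)\le5V(t).
\end{equation}
We shall prove that, if $k$ is small enough and the matrix is close enough to $P$, then every solution satisfies
\begin{equation}\label{eq:block}
R(t+M)\le c^{Z}\,c_d^{\,n}\,r_1^{\,b(n-11-2Z/d)}\,R(t)\qquad\text{for all }t\ge0.
\end{equation}
Here $Z\le NM$ is the total number of zoom-outs in the block $(t,t+M]$.

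Take any sequence of such blocks, with $k\to0$ and matrices tending to $P$. Shift time and rescale so that each block is $(0,M]$ and $R(0)=1$. It suffices to find a subsequence along which $Z$ is constant and $\limsup R(M)$ is at most half of the right side of \eqref{eq:block}.

\medskip\noindent{\em Step 1: the limit system.}
Write $l_j(t)=k^{p_j(t)}$. For small $k$, \eqref{eq:five} gives $|z_j(t)|<k^{-\eta}$ throughout the block. So a zoom-out at $t$ requires $p_j(t)>-\eta$. Since $p_j(1)\ge1-T$, it follows that $p_j(t)>-T$ throughout. By \eqref{eq:scales} there are reals $\theta_i=\theta_0+iT$, $i\in\mathbb Z$, such that
$$p_j(t)\equiv t-\theta_i-b\pmod T\qquad\text{for all }i,j,t.$$

Call a time $t$ in the block a {\em tracking time} if $\theta_i+\eta<t<\theta_i+b-\eta$ for some $i$. Then either $-b+\eta<p_j(t)<-\eta$, or $p_j(t)>T-b+\eta>1+\eta$. If $j$ zooms in at $t$, then $|e_j(t)|\le k^\eta$ in both cases. If it zooms out, the second case holds. Its last zoom-in time $s<t$ in the block, if there is one, then has $p_j(s)\ge p_j(t)-1>\eta$, so that $|z_j(s)|\le k^\eta$.

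Call $t$ a {\em holding time} if $\theta_i+b+\eta<t<\theta_{i+1}-\eta$ for some $i$. Then either $p_j(t)>\eta$, or $p_j(t)<-b-\eta$ and $j$ is in its dead zone. In both cases $|\delta_j(t)|\le k^\eta$.

Put $t_i=\lceil\theta_i\rceil$. A {\em cycle} is an interval $(t_i,t_{i+1}]$ with $1\le t_i<t_{i+1}\le M-1$. There are between $n-2$ and $n$ cycles. A cycle is {\em regular} if $[\theta_i-\eta,\theta_i+2\eta]$ contains no integer. In this case $t_i,\dots,t_i+b-1$ are tracking times, the next $a-1$ times are holding times, and $t_{i+1}=t_i+T_0$ is a tracking time. Since $\theta_i$ advances by $\eta$ modulo $1$, at most four cycles are not regular.

Pass to a subsequence along which the times $t_i$, these classifications, and the zoom-out times of all agents are fixed, and along which $e$ and $u$ converge on $[0,M]$. In Steps 2 and 3 we work with the limit. It satisfies \eqref{eq:eu}, \eqref{eq:five} and $|e_j|\le|z_j|$, together with the following properties.
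\begin{enumerate}
\item[(A)] At a holding time, $\delta(t)=0$.
\item[(B)] At a tracking time, $e_j(t)=0$ unless $j$ zooms out. If it does, and $s$ is its last previous zoom-in time in the block, then $z_j(s)=0$.
\end{enumerate}

\medskip\noindent{\em Step 2: a bound for all cycles.}
By semisimplicity, $\1^\perp=\ker(I+aK)\oplus F$, where $F$ is invariant under $P$ and has a norm $|\cdot|_F$ with $|P\xi|_F\le r_1|\xi|_F$. The vector $w=(K+I/a)u$ lies in $F$. Define
\begin{align*}
W(t)&=|w(t)|_F+\|e(t)\|,\\
U(t)&=\max\big\{r_1^{t-s}W(s)\;\big|\;s\text{ a tracking time},\ t-d-a\le s\le t\big\},\\
Q_i&=\max\{V(t_i),U(t_i)\},
\end{align*}
where an empty maximum is $0$. Note that $W\le cV$.

If $e(t)=e(t+1)=0$, then $V(t+1)\le V(t)$. An interval of length at most $T_0+1$ contains at most $c$ times which are not tracking times. So, by (B) and \eqref{eq:five}, $V$ grows by a factor of at most $c^{1+Z'}$ on such an interval, where $Z'$ is the number of zoom-outs in it. In particular, a cycle with $Z'$ zoom-outs satisfies
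\begin{equation}\label{eq:crude}
Q_{i+1}\le c^{1+Z'}Q_i.
\end{equation}
The same estimate bounds the first $Q_i$ in terms of $V(0)$, and $V(M-1)$ in terms of the last $Q_i$.

\medskip\noindent{\em Step 3: good cycles.}
Call a cycle {\em good} if it is preceded by another cycle, both are regular, and together they contain at most $d$ zoom-outs. At least $n-11-2Z/d$ cycles are good. We claim that a good cycle $(t_i,t_{i+1}]$ satisfies
\begin{equation}\label{eq:good}
Q_{i+1}\le c_d\,r_1^{\,b}\,Q_i.
\end{equation}
For a tracking time $t\in[t_{i-1},t_{i+1})$, let $t^+$ be the next one, and put $g=t^+-t\in\{1,a\}$. By (A) and \eqref{eq:eu},
\begin{align}
z(s)&=e(t)+(s-t)u(t)\qquad(t<s\le t^+),\label{eq:a}\\
u(t^+)&=(1-g/a)u(t)+g\,w(t)+K\big(e(t)-e(t^+)\big),\label{eq:b}\\
w(t^+)&=(I+gK)w(t)+(K+I/a)K\big(e(t)-e(t^+)\big).\label{eq:c}
\end{align}

Let $t\ge t_i$, and suppose that $j$ zooms out at $t^+$. As the cycle is good, $j$ last zoomed in at a time $s\ge t^+-d$, and $z_j(s)=0$ by (B). The last tracking time $s_0<s$ lies in $[t-d-a,t]$. Equation \eqref{eq:a} at $s_0$ gives $|u_j(s_0)|\le|e_j(s_0)|$. Iterating the $j$-th component of \eqref{eq:b} from $s_0$ to $t$, we obtain $|u_j(t)|\le c_dU(t)$. Then \eqref{eq:a} gives $|e_j(t^+)|\le|z_j(t^+)|\le c_dU(t)$.

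All other components of $e(t^+)$ vanish. By \eqref{eq:c} and the inequality $U(t^+)\le\max\{r_1U(t),W(t^+)\}$, we therefore always have $U(t^+)\le c_dU(t)$. If $g=1$ and nobody zooms out at $t$ or $t^+$, the same relations give $U(t^+)\le r_1U(t)$. This is the case for all but at most $2d+1$ of the $b$ passages from $t$ to $t^+$ in the cycle. Hence $U(t_{i+1})\le c_dr_1^bU(t_i)$.

In the last passage $g=a$, so the first term of \eqref{eq:b} vanishes. Thus $V(t_{i+1})\le c\,U(t_{i+1})$, which proves \eqref{eq:good}.

\medskip\noindent{\em Step 4: the rate.}
Return to the sequence of blocks. If $j$ last zooms out at time $s$ in the block, then $l_j(M+1)/\kout\le k^{M-s}|z_j(s)|$. If it never does, then $l_j(M+1)/\kout\le k^M$. Hence $\limsup R(M)$ is at most $5\sqrt N$ times the limit of $V(M-1)$. Multiplying the bounds \eqref{eq:crude} and \eqref{eq:good} over the cycles, and enlarging $c_d$, proves \eqref{eq:block}.

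Now fix a value of $k$ and a neighborhood of $P$ for which \eqref{eq:block} holds, and take any solution. By \eqref{eq:five},
$$l_j(t+1)\le\max\{l_0,\ \kout\sqrt N\,5^tV(0)\}.$$
Comparing with \eqref{eq:scales} and using $1/k\ge5$, we see that $Z_j(t)-2t/T$ is bounded above. So the first $J$ blocks contain at most $2NnJ$ zoom-outs, up to an additive constant. In a small enough neighborhood of $P$, the matrix $K$ is invertible on $\1^\perp$, so $\|x-\xave\1\|$ is at most a multiple of $V$. Iterating \eqref{eq:block}, and using \eqref{eq:five} inside each block, gives
$$r\le\Big(c^{2N}c_d\;r_1^{\,b(1-11/n-4N/d)}\Big)^{1/(a+b-1)}.$$
Choose $n$ and $d$ so that $r_1^{1-11/n-4N/d}<r_0$. Since $c$ and $c_d$ do not depend on $b$, the right side is below $r_0$ for large $b$.
\end{proof}

The condition on $\rho$ is easy to arrange. If $P$ is symmetric with nonnegative eigenvalues, take $a=\lceil1/(1-\rho)\rceil$ and multiply $K$ by $1/(a(1-\rho))$, a factor between $\rho$ and $1$. The real price of this result is the alphabet, which comes from a compactness argument and for which we give no bound.

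\section{Examples}\label{sec:examples}
We begin with the ring, the main example of \cite{CFFZ}. For $N\ge8$, put $a=\lceil3/(4\sin^2(\pi/N))\rceil$ and give each edge the weight $1/(4a\sin^2(\pi/N))$, which is close to the maximum degree weight $1/3$. Then
$$\rho=1-\frac1a,\qquad\rho'=1-\frac{4\cos^2(\pi/N)}a.$$
By Theorem~\ref{th:removal}, every speed-up smaller than $4$ is reached or exceeded on all large rings. For $N=20$ the weight is about $0.3295$ and $\rho\approx0.968$, while the zooming algorithm can achieve $r\le0.875$.

To obtain an unbounded speed-up, take an $18$-regular Ramanujan graph on $n$ vertices. Such graphs exist for infinitely many $n$ \cite{LPS}, and their Laplacian $\mathcal L_0$ has second eigenvalue at least $18-2\sqrt{17}>7$. Join two copies by one edge, from a vertex $o$ to its copy. Let $\mathcal L$ be the Laplacian of the resulting graph, with $N=2n$, and put $K=-\mathcal L/114$. Then $\lambda_N\le\frac13$. Adding an edge does not decrease Laplacian eigenvalues, so $\lambda_3\ge\frac7{114}$, and we may take $k=0.99$.

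The slow eigenvector is proportional to $(\phi,-\phi)$, where
$$\mathcal L_0\phi+2\phi_o\chi_o=\lambda'\phi,\qquad\lambda'=114\lambda,$$
and $\chi_o$ is the indicator of $o$. The constant test vector gives $\lambda'\le2/n$. Hence $\phi$ has nonzero mean, and we normalize $\phi=\1+\psi$ with $\psi\perp\1$. Summing the equation gives $\phi_o=n\lambda'/2\le1$. Projecting it onto $\1^\perp$ shows that $\psi$ has Euclidean length at most $2/(7-\lambda')\le\frac13$. Therefore we may take $\nu=2$, and $\frac4{3n}\le\lambda'\le\frac2n$.

For large $N$, Theorem~\ref{th:law} applies with $T=1/\lambda$, $m=O(\sqrt N)$ and $l_0\ge m\|x(0)\|_\infty$. It gives
$$1-r=\Omega\Big(\frac{\log N}N\Big).$$
After rescaling $K$ as above, Theorem~\ref{th:removal} gives $r\le0.95$ for every such $N$, with parameters depending on $N$. By contrast, {\em every} symmetric stochastic matrix adapted to this graph has $1-\rho\le4/N$, as the test vector $(\1,-\1)$ shows. So the gain cannot be reproduced by a better choice of symmetric weights in the ideal algorithm.

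\section{Conclusions}\label{sec:outro}
We have shown that the essential spectral radius does not limit the speed of the zooming algorithm. On suitable networks with a bottleneck, messages of $O(\log N)$ bits give a speed-up of order at least $\log N$. With tuned weights and a large alphabet, the slowest eigenvalue disappears from the rate. In both regimes the gain comes from estimates that stay out of date for the right length of time, which is set by the two zoom factors.

Our hypotheses do not cover the small values of $m$ and $\kout$ used in the simulations of \cite{CFFZ}, and we do not claim to explain those runs. We also do not know whether the speed-up $\log(1/\lambda)$ is the largest possible with $O(\log N)$ bits. A further question is whether Theorem~\ref{th:law} extends to several slow modes, with $|1-T\lambda|$ replaced by the largest of the corresponding values $|1-T\lambda_i|$.

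\end{document}
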